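\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Ps}{P^\star}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\title{A sharp threshold for optimal and efficient decoding of binary linear codes on pure-state channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piveteau and Renes showed that a binary linear code with a tree Tanner graph can be decoded optimally on a pure-state channel, up to an error $\epsilon$, with $\poly(n,\log\frac1\epsilon)$ quantum gates.
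Here we obtain the same guarantee with no assumption on the graph, provided that the noise is low enough.
Let $c\in(0,1)$ be the fixed overlap of the two channel outputs.
We give such a decoder for every binary linear code that corrects random erasures, at some fixed rate above $\log_2(1+c)$, with at least inverse-polynomial probability.
This covers random linear codes and Reed--Muller codes at all rates below $1-\log_2(1+c)$, as well as every family with linear minimum distance once $c$ is a small enough constant.
The error probability of the decoder is within a factor $1+o(1)$ of the minimum allowed by quantum mechanics.
In particular, the random-coding exponent is attained in polynomial time at these rates.
We also show that the threshold is sharp unless $\mathsf{NP}\subseteq\mathsf{BQP}$: for any erasure rate below $\log_2(1+c)$, the codes correcting such erasures do not all admit efficiently constructible decoders with this guarantee.
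The hardness result concerns exponentially small $\epsilon$.
\end{abstract}

\section{Introduction}
The optimal decoder of a linear code is easy to define and usually hard to run.
For the binary symmetric channel, maximum-likelihood decoding is $\mathsf{NP}$-hard~\cite{BMvT}.
For a random code of constant rate, no polynomial-time algorithm is known that corrects any constant fraction of errors.
Efficient optimal decoders are known mainly for codes with a simple graphical description, such as a tree or a small trellis.

A similar picture has emerged for the classical-quantum channel whose two outputs are pure states.
This channel describes, for instance, binary phase modulation of laser light over a lossy line.
The optimal decoder is now a collective measurement on all $n$ received qubits.
Renes introduced belief propagation with quantum messages (BPQM) for this setting~\cite{Renes17}.
Piveteau and Renes proved that BPQM realizes the optimal measurement for every code with a tree Tanner graph, and that it can be implemented to accuracy $\epsilon$ with $\poly(n,\log\frac1\epsilon)$ gates~\cite{PR22}.
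They later extended this to codes with small trellises~\cite{PR25}.

These results do not reach good codes, since a family with positive rate and linear distance has no trellis of polynomial size~\cite{LV}.
For graphs with cycles, \cite{PR22} proposes a heuristic based on approximate cloning, and asks whether BPQM can decode polar or Reed--Muller codes optimally.
Behind this lies a general question: which linear codes can be decoded both optimally and efficiently?

We show that a graphical structure is not needed.
It suffices that the code corrects enough erasures, and we determine how many are enough.
Let $c$ be the overlap of the two channel outputs, and put
\begin{equation}
\lambda_c:=\log(1+c)\,.
\end{equation}
Throughout, $\log$ is the binary logarithm.
Our results are the following.
\begin{itemize}
\item For every binary linear code, we implement the optimal measurement to accuracy $\epsilon$ with $2^{O(H)}\poly(n,\log\frac1\epsilon)$ gates. Here $H$ is the expected number of message bits left undetermined when each codeword bit is erased with probability $\lambda_c$ (Theorem~\ref{thm:main}).
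\item The gate count is polynomial for every family that corrects erasures at a fixed rate above $\lambda_c$ with inverse-polynomial probability. Examples are random linear codes, Reed--Muller codes, and polar codes designed for the erasure channel, all at rates below $1-\lambda_c$ (Section~\ref{sec:families}).
\item The value $\lambda_c$ cannot be replaced by any smaller erasure rate, unless $\mathsf{NP}\subseteq\mathsf{BQP}$ (Theorem~\ref{thm:hard}). For random codes, the rate $1-\lambda_c$ is sharp if decoding random linear codes from a small linear number of errors is hard (Theorem~\ref{thm:random}). Both statements concern exponentially small $\epsilon$.
\end{itemize}
The rest of this section explains each in turn.

\subsection{The decoder}
Implementing the optimal measurement amounts to preparing, for every syndrome $s$, a superposition of all error patterns with that syndrome, weighted by their conditional probabilities.
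We generate an error pattern by first choosing a set $T$ of positions on which it vanishes and then solving linear equations for the other positions.
The correct distribution of $T$ is a product distribution reweighted by the number of codewords supported in $T$.
This number can be exponentially large on sets that are exponentially rare.
An optimal decoder has to visit those sets with the right probability, although no efficient method is known for finding them.

We choose $T$ one position at a time.
Each choice is biased by the probability that the position would be unrecoverable if the undecided positions were erased at rate $\lambda_c$.
This probability can be estimated by sampling.
A convexity argument shows that the resulting distribution gives \emph{every} set $T$, however rare, at least a fraction $2^{-H-1}$ of its target weight (Lemma~\ref{lem:dom}).
Coherent rejection sampling then removes the remaining discrepancy.
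The erasures occur only inside this computation and are never applied to the received qubits.

\subsection{What optimality gains}
One polynomial-time decoder that works for every linear code is already known~\cite{CLZ,CT}.
It measures each qubit unambiguously, which produces an erasure with probability $c$, and then applies Gaussian elimination.
Its error probability is far from optimal.

As an example, take $c=0.4$ and rate $\frac12$.
For any code, the unambiguous decoder errs with probability at least $2^{-0.030n}$ for large $n$, because more than half of the positions may be erased.
Applying the Helstrom measurement to each qubit, followed by any classical decoder whatever its running time, gives at least $2^{-0.059n}$ by the sphere-packing bound~\cite{Gallager}.
For a typical linear code, our decoder errs with probability at most $2^{-0.285n}$.

The gain is in reliability only.
The bound $1-\lambda_c$ on the rate lies below the rate $1-c$ of the unambiguous decoder, and hence below the Holevo capacity.

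\subsection{Hardness}
A circuit that is optimal up to an exponentially small $\epsilon$ can be used to sample error patterns for any prescribed syndrome.
Just above the rate $1-\lambda_c$, the all-zero pattern starts to outweigh all other patterns with zero syndrome for a random code.
We use such codes as inner codes in a concatenation.
The sampler is then forced to return a minimum-weight solution of an arbitrary linear system, which is an $\mathsf{NP}$-hard task.

\subsection{Related work}
The optimal measurement is the pretty-good measurement~\cite{EF}.
Its connection with superpositions over cosets underlies the work of Bacon, Childs and van Dam~\cite{BCvD} and of Chailloux and Tillich~\cite{CT}.
Turning a decoder into a sampler is Regev's idea~\cite{Regev}.
General algorithms for the pretty-good measurement have a cost that grows polynomially with the number of states~\cite{GLMQW}, here $2^k$.
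BPQM has recently been shown to give vanishing block error for random LDPC codes~\cite{MPRP}, and the unambiguous decoder has been extended to measurements on small groups of qubits~\cite{Shutty,MSPJ}.
These works study decoding thresholds and do not implement the optimal measurement.

The quantity $\log(1+c)$ comes from Samorodnitsky's inequality~\cite{Sam,HSS}, which gives $\sum_{x\in\C}c^{|x|}\le2^{H}$.
Lemma~\ref{lem:dom} is a pointwise and constructive form of that inequality.
Rejection sampling from a self-reducible upper bound was used by Huber for perfect matchings~\cite{Huber}.
We also use the Edwards--Sokal coupling~\cite{ES}, sequential state preparation~\cite{GR}, and quantum rejection sampling~\cite{ORR}.

\section{Preliminaries}
\subsection{The channel and its optimal measurement}
The channel maps a bit $x$ to $\sqrt{1-\omega}\,\ket0+(-1)^x\sqrt\omega\,\ket1$, where $\omega\in(0,\frac12)$.
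The overlap is $c=1-2\omega$.
We treat $c$ as a constant whose binary digits can be computed in polynomial time, and implicit constants may depend on it.
Circuits consist of one- and two-qubit gates and may use ancillas.

Let $\C$ be an $(n,k)$ binary linear code with $k\ge1$ and full-rank generator matrix $G\in\F^{k\times n}$.
A uniformly random message $u\in\F^k$ is sent as the codeword $G^\top u$.
For $e\in\F^n$ and $s\in\F^k$ define
\begin{equation}
\mu(e):=\omega^{|e|}(1-\omega)^{n-|e|},\qquad
P(s):=\sum_{e:\,Ge=s}\mu(e),\qquad
\ket{\varphi_s}:=\sum_{e:\,Ge=s}\sqrt{\frac{\mu(e)}{P(s)}}\,\ket e\,.
\end{equation}
We call $e$ an error pattern and $s$ its syndrome.
The states $\ket{\varphi_s}$ are orthonormal, and we write $\Pi$ for the projector onto their span.
The channel output is
\begin{equation}\label{eq:psi}
\ket{\Psi_u}=\sum_s(-1)^{u\cdot s}\sqrt{P(s)}\,\ket{\varphi_s}\,.
\end{equation}
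The pretty-good measurement uses the orthonormal vectors $\ket{v_u}:=2^{-k/2}\sum_s(-1)^{u\cdot s}\ket{\varphi_s}$.
It succeeds with probability
\begin{equation}
\Ps:=\lvert\langle v_u|\Psi_u\rangle\rvert^2=\Big(2^{-k/2}\sum_s\sqrt{P(s)}\Big)^2\,.
\end{equation}
Its optimality is well known~\cite{EF}.
We need the following quantitative form.

\begin{lemma}\label{lem:pgm}
Let $g:=\min_s\sqrt{2^{-k}\Ps P(s)}$. The success probability $P_M$ of any POVM $\{M_u\}$ satisfies
\begin{equation}\label{eq:stab}
\Ps-P_M\ \ge\ g\sum_u\Tr\big[M_u(\Pi-\proj{v_u})\big]\ \ge\ 0\,.
\end{equation}
Moreover,
\begin{equation}\label{eq:errbounds}
\tfrac14c^{2n}\ \le\ 1-\Ps\ \le\sum_{x\in\C\setminus\{0\}}c^{2|x|}\,.
\end{equation}
\end{lemma}
\begin{proof}
Put $\Gamma:=\sum_s\sqrt{2^{-k}\Ps P(s)}\,\proj{\varphi_s}$ and $R_u:=\Gamma-2^{-k}\proj{\Psi_u}$.
Then $\Tr\Gamma=\Ps$, so $\Ps-P_M=\sum_u\Tr[M_uR_u]$.
On the range of $\Pi$ we have $\Gamma\ge g>0$.
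By interlacing, all eigenvalues of $R_u$ on this space except the smallest are at least $g$.
A direct calculation gives $R_u\ket{v_u}=0$.
Hence $R_u\ge g(\Pi-\proj{v_u})$, which proves \eqref{eq:stab}.

For the lower bound in \eqref{eq:errbounds}, fix a nonzero codeword $x_0$ and tell the receiver which pair $\{x,x+x_0\}$ contains the transmitted word.
The Helstrom error for that pair is $\frac12(1-\sqrt{1-c^{2|x_0|}})\ge\frac14c^{2n}$.
For the upper bound, let $f(s):=2^kP(s)=\sum_u(-1)^{u\cdot s}c^{|G^\top u|}$ and average over uniform $s$.
Since $\sqrt t\ge1+\frac12(t-1)-\frac12(t-1)^2$ for $t\ge0$, we get $\Ps=(\E\sqrt f)^2\ge1-\E(f-1)^2$.
Parseval's identity completes the proof.
\end{proof}

We call a circuit \emph{$\epsilon$-optimal} if it outputs the message with probability at least $\Ps-\epsilon$.

\subsection{Erasures}
For $T\subseteq[n]$, let $\nu(T)$ be the dimension of the space of codewords supported in $T$.
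It equals $k-\rank G_{T^c}$, where $G_{T^c}$ consists of the columns outside $T$, so it can be computed by Gaussian elimination.
For $i\notin A$ define
\begin{equation}
\delta_i(A):=\nu(A\cup\{i\})-\nu(A)\in\{0,1\}\,.
\end{equation}
We have $\delta_i(A)=1$ exactly when column $i$ of a parity-check matrix lies in the span of the columns indexed by $A$.
In particular, $\delta_i$ is nondecreasing in $A$.
We write $T_{<i}$ and $T_{>i}$ for the elements of $T$ below and above $i$.

Write $T\sim\lambda$ if $T$ contains each position independently with probability $\lambda$.
Define
\begin{equation}
H_\C(\lambda):=\E_{T\sim\lambda}\,\nu(T),\qquad
\pi_\C(\lambda):=\Pr_{T\sim\lambda}[\nu(T)=0]\,.
\end{equation}
On the erasure channel, $H_\C$ is the conditional entropy of the codeword given the output, and $\pi_\C$ is the probability that the codeword is uniquely determined.
The first is nondecreasing in $\lambda$ and the second is nonincreasing.
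Markov's inequality gives $\pi_\C\ge1-H_\C$.
The next lemma gives two finer relations, and is proved in Appendix~\ref{app:erasure}.

\begin{lemma}\label{lem:erasure}
Let $0<\lambda<\lambda'<1$. Then
\begin{equation}
\text{(a)}\quad\pi_\C(\lambda)\ge(1-\lambda)^{H_\C(\lambda')/\lambda'},
\qquad\qquad
\text{(b)}\quad H_\C(\lambda)\le\frac{\ln(1/\pi_\C(\lambda'))}{8(\lambda'-\lambda)}\,.
\end{equation}
\end{lemma}

We also use a standard fact about random matrices.
Fix $R$ and $\lambda<1-R$, and let $G$ be uniformly random with $k\le Rn+1$ rows.
Then
\begin{equation}\label{eq:randomG}
\Pr_{G,\ T\sim\lambda}[\rank G_{T^c}<k]\le2^{-\Omega(n)}\,.
\end{equation}
Indeed, $|T^c|-k=\Omega(n)$ except with exponentially small probability, and given $T$ the rank is deficient with probability at most $2^{k-|T^c|}$.

\section{Description of the decoder}\label{sec:description}
The inputs are $G$, an accuracy $\epsilon\in(0,\frac12)$, and an integer $h\le n$ with $h\ge H_\C(\lambda_c)$.
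If no such $h$ is known, $H_\C(\lambda_c)$ can be estimated to within $\pm1$ by sampling.
The algorithm has two parts: a classical compilation step, and a quantum circuit.

\subsection{Error patterns from random sets}
Let $p(T):=c^{|T|}(1-c)^{n-|T|}$.
Draw $T$ from $p$, set $e_i=0$ for $i\in T$, and choose the other bits of $e$ uniformly.
The joint distribution is
\begin{equation}
\mu(T,e)=p(T)\,2^{|T|-n}\,\ind{e_T=0}\,.
\end{equation}
Since $\frac12(1-c)=\omega$, the marginal of $e$ is $\mu(e)$.
Given $e$, the events $i\in T$ are independent.
They have probability $0$ if $e_i=1$, and $2c/(1+c)$ if $e_i=0$.
Therefore
\begin{equation}\label{eq:tau}
\sum_T\sqrt{\mu(T,e)}\,\ket T=\sqrt{\mu(e)}\,\bigotimes_{i=1}^n\ket{\tau_{e_i}},\qquad
\ket{\tau_1}:=\ket0,\quad
\ket{\tau_0}:=\sqrt{\tfrac{1-c}{1+c}}\,\ket0+\sqrt{\tfrac{2c}{1+c}}\,\ket1\,.
\end{equation}

The set $\mathcal E(T,s):=\{e:e_T=0,\ Ge=s\}$ is either empty or an affine space of size $2^{n-|T|-k+\nu(T)}$.
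Summing $\mu(T,e)$ over it and over $T$ gives
\begin{equation}\label{eq:cluster}
2^kP(s)=\sum_Tp(T)\,2^{\nu(T)}\,\ind{\mathcal E(T,s)\ne\varnothing}\,.
\end{equation}
If $\nu(T)=0$, then $\mathcal E(T,s)$ is nonempty for every $s$.
Hence
\begin{equation}\label{eq:floor}
2^kP(s)\ge\pi_\C(c)\ \text{ for all }s,\qquad\text{and so}\qquad\Ps\ge\pi_\C(c)\,.
\end{equation}

\subsection{Compilation}
For $i\in[n]$ and $A\subseteq[i-1]$ let
\begin{equation}
m_i(A):=\E_{S\sim\lambda_c}\,\delta_i(A\cup S_{>i})\,.
\end{equation}
The compiler draws $N:=\lceil n^2(n+\ln\frac1\epsilon)\rceil$ independent sets $S^{(1)},\dots,S^{(N)}\sim\lambda_c$ and hardwires them into the circuit.
They define the estimates
\begin{equation}
\hat m_i(A):=\frac1N\sum_{j=1}^N\delta_i\big(A\cup S^{(j)}_{>i}\big)\in[0,1]\,,
\end{equation}
which are deterministic polynomial-time functions of $A$.
We call the compilation \emph{good} if $|\hat m_i(A)-m_i(A)|\le\frac1n$ for all $i$ and $A$.

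Next define a distribution $q$ on subsets of $[n]$ by deciding the positions in order.
Given $T_{<i}$, position $i$ is included with probability
\begin{equation}\label{eq:proposal}
\frac{c\,2^{\hat m_i}}{1-c+c\,2^{\hat m_i}},\qquad\text{where }\hat m_i=\hat m_i(T_{<i})\,.
\end{equation}
Finally, define the acceptance probability
\begin{equation}\label{eq:accept}
a(T,s):=\ind{\mathcal E(T,s)\neq\varnothing}\cdot\min\Big\{1,\ \frac{p(T)\,2^{\nu(T)}}{2^{h+1}\,q(T)}\Big\}\,.
\end{equation}

\subsection{Quantum circuit}\label{sec:circuit}
We first construct a unitary $U_s$, controlled by a register holding $s$.
It acts on an $n$-qubit register for $T$, an $n$-qubit register for $e$, and a flag qubit, all initially zero.
\begin{enumerate}
\item Prepare $\sum_T\sqrt{q(T)}\,\ket T$. Qubit $i$ is rotated by the angle that \eqref{eq:proposal} prescribes, given the first $i-1$ qubits.
\item Rotate the flag to $\sqrt{1-a(T,s)}\,\ket0+\sqrt{a(T,s)}\,\ket1$.
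\item If the flag is $1$, prepare the uniform superposition over $\mathcal E(T,s)$. To do so, find the free coordinates by Gaussian elimination, apply Hadamard gates to them, and compute the remaining coordinates.
\item For each $i$, controlled on $e_i$, apply to qubit $i$ of the $T$ register the rotation that takes $\ket{\tau_{e_i}}$ to $\ket0$.
\end{enumerate}
In each step, all intermediate data is computed reversibly and then uncomputed.

Fixed-point amplitude amplification turns $U_s$ into a unitary $\tilde U_s$ that raises the flag almost surely.
The decoder then acts on the received qubits, which serve as the $e$ register.
It computes $s=Ge$ into a fresh register and adjoins a $T$ register in the state $\ket0$ and a flag in the state $\ket1$.
It applies $\tilde U_s^\dagger$, followed by Hadamard gates on the $s$ register.
Measuring that register gives the estimate of $u$.

\section{Optimality and complexity}
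\begin{theorem}\label{thm:main}
Fix $c\in(0,1)$ and let $\kappa:=\frac12\big(1+\frac1{\lambda_c}\log\frac1{1-c}\big)$.
Let $\C$ be any binary linear code of length $n$ with $H_\C(\lambda_c)\le h$.
The compiler runs in time $2^{O(h)}\poly(n,\log\frac1\epsilon)$ and outputs a circuit with $2^{\kappa h}\poly(n,\log\frac1\epsilon)$ gates.
With probability at least $1-\epsilon$ over the compilation, this circuit is $\epsilon$-optimal.
\end{theorem}

The main step is to show that the minimum in \eqref{eq:accept} is never needed.

\begin{lemma}\label{lem:dom}
If the compilation is good, then for every $T\subseteq[n]$,
\begin{equation}
p(T)\,2^{\nu(T)}\le2^{H_\C(\lambda_c)+1}\,q(T)\,.
\end{equation}
\end{lemma}
\begin{proof}
Fix $T$.
Write $t_i:=\ind{i\in T}$, $m_i:=m_i(T_{<i})$ and $\hat m_i:=\hat m_i(T_{<i})$.
For $0\le i\le n$, let
\begin{equation}
F_i:=\E_{S\sim\lambda_c}\,\nu(T_{\le i}\cup S_{>i})\,,
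\end{equation}
so that $F_0=H_\C(\lambda_c)$ and $F_n=\nu(T)$.
With $b_i:=\E\,\nu(T_{<i}\cup S_{>i})$, we have $F_i=b_i+t_im_i$ and $F_{i-1}=b_i+\lambda_cm_i$.
Summing the differences gives
\begin{equation}\label{eq:telescope}
\nu(T)=H_\C(\lambda_c)+\sum_{i=1}^n(t_i-\lambda_c)\,m_i\,.
\end{equation}

The function $m\mapsto\log(1-c+c\,2^m)$ is convex.
It equals $0$ at $m=0$ and $\lambda_c$ at $m=1$.
Therefore $1-c+c\,2^m\le2^{\lambda_cm}$ for all $m\in[0,1]$.
By \eqref{eq:proposal},
\begin{equation}
\frac{p(T)}{q(T)}=\prod_{i=1}^n\frac{1-c+c\,2^{\hat m_i}}{2^{t_i\hat m_i}}\le2^{-\sum_i(t_i-\lambda_c)\hat m_i}\,.
\end{equation}
Combining this with \eqref{eq:telescope} yields
\begin{equation}
\log\frac{p(T)\,2^{\nu(T)}}{q(T)}\le H_\C(\lambda_c)+\sum_{i=1}^n(t_i-\lambda_c)(m_i-\hat m_i)\le H_\C(\lambda_c)+1\,.\qedhere
\end{equation}
\end{proof}

The relative phases between different syndromes carry the message, so the amplification must not alter them.
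The following version has this property.

\begin{lemma}[Fixed-point amplitude amplification {\cite[Theorem 27]{GSLW}}]\label{lem:fp}
For all $\alpha,\eta\in(0,\frac12)$ there is a circuit with $O(\frac1\alpha\log\frac1\eta)$ single-qubit gates, calls to a unitary $U$ and its inverse, and \textsc{not} gates controlled on a projector $\Lambda$ or on $\proj0$, with the following property.
Whenever $\Lambda U\ket0=a\ket\phi$ with $\ket\phi$ a unit vector and $a>\alpha$, the circuit maps $\ket0$ to a vector within distance $\eta$ of $\ket\phi$.
Apart from the calls to $U$ and $\Lambda$, the circuit depends only on $\alpha$ and $\eta$.
\end{lemma}
Its rotation angles can be computed in time $\poly(\frac1\alpha,\log\frac1\eta)$~\cite{Haah}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are fewer than $2^n$ pairs $(i,A)$.
By Hoeffding's inequality, the compilation fails to be good with probability at most $2^{n+1}e^{-2N/n^2}\le\epsilon^2\le\epsilon/2$.
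Drawing the sets $S^{(j)}$ with finite precision adds at most $\epsilon/2$.
Assume from now on that the compilation is good.

By Lemma~\ref{lem:dom}, $q(T)\,a(T,s)=2^{-h-1}p(T)\,2^{\nu(T)}$ whenever $\mathcal E(T,s)$ is nonempty.
After step 3, the component with flag $1$ therefore gives each pair $(T,e)$ with $e\in\mathcal E(T,s)$ the amplitude
\begin{equation}
\sqrt{\frac{2^{-h-1}\,p(T)\,2^{\nu(T)}}{2^{n-|T|-k+\nu(T)}}}=\sqrt{2^{k-h-1}\mu(T,e)}\,.
\end{equation}
By \eqref{eq:tau}, step 4 returns the $T$ register to $\ket0$ on this component.
The component with flag $1$ in $U_s\ket0$ is thus exactly
\begin{equation}
a_s\,\ket0\ket{\varphi_s}\ket1,\qquad a_s=\sqrt{2^{k-h-1}P(s)}\,.
\end{equation}
Since $c<\lambda_c$, equation \eqref{eq:floor} and Lemma~\ref{lem:erasure}(a) give, for every $s$,
\begin{equation}
a_s^2\ge2^{-h-1}(1-c)^{h/\lambda_c}=2^{-2\kappa h-1}\,.
\end{equation}

Apply Lemma~\ref{lem:fp} with $\alpha=2^{-\kappa h-2}$ and $\eta=\epsilon/4$.
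The resulting unitaries satisfy $\|\tilde U_s^\dagger\ket0\ket{\varphi_s}\ket1-\ket0\|\le\epsilon/4$ for all $s$.
After the syndrome is computed, the state \eqref{eq:psi} becomes $\sum_s(-1)^{u\cdot s}\sqrt{P(s)}\,\ket s\ket{\varphi_s}$.
Terms with different $s$ stay orthogonal.
So after $\tilde U_s^\dagger$ is applied, the state is within $\epsilon/4$ of
\begin{equation}
\sum_s(-1)^{u\cdot s}\sqrt{P(s)}\,\ket s\ket0\,.
\end{equation}
On this vector, the Hadamard gates and the measurement return $u$ with probability $\Ps$.

It remains to count gates.
Each rotation angle in $U_s$ is an elementary function of $c$ and of polynomially many matrix ranks.
It can be computed to within $2^{-b}$ in time $\poly(n,\log\frac1\epsilon,b)$, and the rotation is then applied one binary digit at a time.
There are $O(2^{\kappa h}\log\frac1\epsilon)$ calls to $U_s$ and its inverse.
Hence $b=O(n+\log\frac1\epsilon)$ keeps the accumulated error below $\epsilon/4$.
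The final state is within $\epsilon/2$ of the ideal one, so the success probability is at least $\Ps-\epsilon$.
\end{proof}

\subsection{Code families}\label{sec:families}
Because the cost is polynomial in $\log\frac1\epsilon$, the additive guarantee implies a multiplicative one.

\begin{corollary}\label{cor:families}
Fix $c\in(0,1)$.
Consider a family of binary linear codes with $H_\C(\lambda_c)=O(\log n)$.
This holds in particular if $\pi_\C(\lambda')\ge1/\poly(n)$ for some fixed $\lambda'>\lambda_c$.
For every $\eta\in(0,1)$, the family can be decoded in time $\poly(n,\log\frac1\eta)$ with error probability at most $(1+\eta)(1-\Ps)$.
\end{corollary}
\begin{proof}
The condition on $\pi_\C$ suffices by Lemma~\ref{lem:erasure}(b).
Apply Theorem~\ref{thm:main} with $\epsilon=\eta c^{2n}/8$.
Averaged over the compilation, the error is at most $1-\Ps+2\epsilon$.
By \eqref{eq:errbounds}, this is at most $(1+\eta)(1-\Ps)$.
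\end{proof}

The corollary applies to the following families, none of which needs to have a small trellis.
\begin{itemize}
\item \emph{Codes that achieve the capacity of the erasure channel under block decoding}, at any limiting rate $R\in(0,1-\lambda_c)$. Take $\lambda'$ between $\lambda_c$ and $1-R$. Examples are Reed--Muller codes and extended primitive narrow-sense BCH codes~\cite{KKMPSU}, and polar codes designed for erasure rate $\lambda'$~\cite{Arikan}.
\item \emph{LDPC codes}, whenever their block erasure threshold exceeds $\lambda_c$. The cycles of the Tanner graph play no further role.
\item \emph{Any code with minimum distance $d\ge\delta n$}, provided $\lambda_c\le2^{-1/\delta}$. Indeed, $H_\C(\lambda_c)\le\E[2^{\nu(T)}-1]=\sum_{x\in\C\setminus\{0\}}\lambda_c^{|x|}\le2^n\lambda_c^{\delta n}\le1$.
\end{itemize}

\begin{corollary}\label{cor:exponent}
Fix $c\in(0,1)$ and $R\in(0,1-\lambda_c)$.
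For all but an $o(1)$ fraction of generator matrices with $k=\lfloor Rn\rfloor$ rows, the decoder runs in polynomial time and has error probability at most
\begin{equation}
2n\cdot2^{-n\,(1-\log(1+c^2)-R)}\,.
\end{equation}
\end{corollary}
\begin{proof}
Choose $\lambda'\in(\lambda_c,1-R)$.
By \eqref{eq:randomG} and Markov's inequality, almost every $G$ has full rank and $\pi_\C(\lambda')\ge\frac12$.
The expectation of $\sum_{u\neq0}c^{2|G^\top u|}$ is at most $2^k(\frac{1+c^2}2)^n$.
The sum exceeds $n$ times this value with probability at most $1/n$.
Now combine \eqref{eq:errbounds} with Corollary~\ref{cor:families}.
\end{proof}

At these rates, $1-\log(1+c^2)-R$ is the random-coding exponent of Burnashev and Holevo~\cite{BH}.

\section{Hardness beyond the threshold}
Fix an erasure rate $\lambda$ and consider the class of all codes with $H_\C(\lambda)\le\frac12$.
Theorem~\ref{thm:main} gives a $\poly(n,\log\frac1\epsilon)$ decoder for this class whenever $c\le2^\lambda-1$.
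We now show that this inequality cannot be relaxed.
Put $\epsilon_n:=(\omega/8)^n$, so that $\log\frac1{\epsilon_n}=O(n)$.

\begin{theorem}\label{thm:hard}
Fix $\lambda\in(0,1)$ and $c\in(2^\lambda-1,1)$.
Suppose that a randomized polynomial-time algorithm, given a generator matrix of any code with $H_\C(\lambda)\le\frac12$, outputs an $\epsilon_n$-optimal circuit with probability at least $\frac12$.
Then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{theorem}

The proof relies on turning a decoder into a sampler that works for every syndrome.
The proof of this step is given in Appendix~\ref{app:sampler}.

\begin{lemma}\label{lem:sampler}
Let $n\ge6$ and $\Ps\ge\frac12$, and let $D$ be an $\epsilon_n$-optimal circuit.
There is a quantum algorithm that takes $s\in\F^k$ as input, uses $D$ and $D^\dagger$ once each together with $\poly(n)$ further gates, and has the following property.
For every set $E\subseteq\{e:Ge=s\}$ with $\mu(E)\ge\frac12P(s)$, it outputs an element of $E$ with probability at least $\frac15$.
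\end{lemma}

Below we write $\rho:=\omega/(1-\omega)$.
Then $\mu(e)$ is proportional to $\rho^{|e|}$, and $1+\rho=2^{1-\lambda_c}$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a matrix $A\in\F^{\ell\times m}$ of rank $\ell$ and a vector $y\in\F^\ell$, it is $\mathsf{NP}$-hard to find the minimum weight of a solution of $Az=y$~\cite{BMvT}.
We show how to find a solution of minimum weight with constant probability.

\emph{The inner code.}
Let $\lambda':=\max\{\lambda,c\}$.
Then $\lambda'<\lambda_c$, so we may fix a rate $R$ with $1-\lambda_c<R<1-\lambda'$.
Put $\gamma:=R-(1-\lambda_c)>0$.
For a length $b$, draw a uniformly random matrix $B\in\F^{\lfloor Rb\rfloor\times b}$ and a uniformly random vector $f\in\F^b$.
Let $B^+$ be $B$ with the row $f$ appended.
For $j\in\{0,1\}$ define
\begin{equation}
Z_j:=\sum_{e\in\F^b:\ Be=0,\ f\cdot e=j}\rho^{|e|}\,.
\end{equation}
The term $e=0$ gives $Z_0\ge1$.
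Each nonzero $e$ contributes to $Z_1$ with probability $2^{-\lfloor Rb\rfloor-1}$, so
\begin{equation}
\E Z_1\le2^{-Rb}(1+\rho)^b=2^{-\gamma b}\,.
\end{equation}
Let $\beta$ be the probability, over $T\sim\lambda'$, that the rows of $B^+_{T^c}$ are linearly dependent.
By \eqref{eq:randomG}, $\E\beta\le2^{-\Omega(b)}$.
Take $b=Km$ with a large constant $K$.
By Markov's inequality, with probability at least $\frac9{10}$,
\begin{equation}\label{eq:inner}
Z_1\le2^{-m}\qquad\text{and}\qquad\beta\le\frac1{2mb}\,.
\end{equation}
Assume that this holds.
Then $B^+$ has full rank, and in particular $Z_1>0$.

\emph{The concatenated code.}
Split $n=mb$ positions into $m$ blocks of length $b$.
The matrix $G$ contains the rows of $B$ on each block.
For each row $(A_{i1},\dots,A_{im})$ of $A$, it also contains the row $(A_{i1}f,\dots,A_{im}f)$.
This matrix has full rank.
Its row space $\C$ lies in the direct sum of $m$ copies of the row space of $B^+$.
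Hence $H_\C(\lambda')\le mb\beta\le\frac12$.
It follows that $H_\C(\lambda)\le\frac12$, so the assumed algorithm applies to $\C$.
It also follows, by \eqref{eq:floor}, that $\Ps\ge\pi_\C(c)\ge1-H_\C(c)\ge\frac12$.

\emph{The syndrome.}
Let $s$ be zero on all copies of $B$ and equal to $y$ on the last $\ell$ rows.
Draw $e=(e_1,\dots,e_m)$ from $\mu$ conditioned on $Ge=s$, and put $z_j:=f\cdot e_j$.
The distribution of $z$ is proportional to
\begin{equation}
\ind{Az=y}\,(Z_1/Z_0)^{|z|}\,.
\end{equation}
There are at most $2^m$ solutions, and $0<Z_1/Z_0\le2^{-m}$.
The solutions of minimum weight therefore have total probability at least $\frac12$.

By Lemma~\ref{lem:sampler}, we obtain such a solution with probability at least $\frac9{10}\cdot\frac12\cdot\frac15$.
Repeating the procedure and keeping the lightest valid solution solves the problem with bounded error.
\end{proof}

The codes in this proof are constructed for the purpose.
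The same threshold also appears for random codes, where it matches Corollary~\ref{cor:exponent}.

\begin{theorem}\label{thm:random}
Fix $c\in(0,1)$ and $R\in(1-\lambda_c,\,1-c)$, and let $0<\delta<(R-1+\lambda_c)/\log\frac1\rho$.
Suppose that a randomized polynomial-time algorithm outputs an $\epsilon_n$-optimal circuit with probability at least $\frac12$, for a uniformly random $G$ with $\lfloor Rn\rfloor$ rows.
Then a quantum polynomial-time algorithm recovers any fixed $e^*$ of weight at most $\delta n$ from $(G,Ge^*)$ with probability at least $\frac1{10}-o(1)$.
\end{theorem}
\begin{proof}
Since $R<1-c$, equations \eqref{eq:randomG} and \eqref{eq:floor} show that $G$ has full rank and $\Ps\ge\frac12$ with probability $1-o(1)$.
The expectation of $\sum\rho^{|e|}$, taken over all $e\ne e^*$ with $Ge=Ge^*$, is at most $2^{1-(R-1+\lambda_c)n}$.
This is exponentially smaller than $\rho^{\delta n}\le\rho^{|e^*|}$.
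So with probability $1-o(1)$ we have $\mu(e^*)\ge\frac12P(Ge^*)$.
Apply Lemma~\ref{lem:sampler} with $E=\{e^*\}$.
\end{proof}

\section{Future directions}
Our hardness results rule out the $\poly(n,\log\frac1\epsilon)$ guarantee.
They do not rule out a decoder whose error probability is within a constant factor of the optimum.
The threshold for that weaker requirement may be higher, and we have not determined it.

Theorem~\ref{thm:main} and BPQM cover different codes.
BPQM works at every noise level, but only on trees and trellises.
Such codes typically have $H_\C(\lambda_c)$ linear in $n$, in which case our circuit is exponentially large.
The proof of Lemma~\ref{lem:dom} only needs an upper bound on the total weight that can be updated one position at a time.
Combining exact messages on the tree-like parts of a code with the erasure bound on the remainder might give a common generalization.

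Steps 1 to 3 of Section~\ref{sec:circuit} can also be run as a classical rejection sampler for error patterns with a given syndrome.
Our decoder therefore gives no superpolynomial quantum advantage for the sampling problems that arise from Regev's reduction.
Finally, we have made no attempt to optimize the polynomial in Theorem~\ref{thm:main}, and the circuit is far larger than that of BPQM.
It would be useful to know whether sparse codes allow the estimates $\hat m_i$ to be replaced by something cheaper.

\appendix
\section{Proof of Lemma~\ref{lem:erasure}}\label{app:erasure}
\paragraph{Part (a).}
Let $d(T):=\sum_i\delta_i(T_{<i})$, which is nondecreasing in $T$.
We have $\nu(T)=\sum_{i\in T}\delta_i(T_{<i})$, and the event $i\in T$ is independent of $T_{<i}$.
Therefore
\begin{equation}\label{eq:dT}
H_\C(\lambda')=\lambda'\,\E_{T\sim\lambda'}\,d(T)\ge\lambda'\,\E_{T\sim\lambda}\,d(T)\,.
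\end{equation}

Now let $T\sim\lambda$, and let $T':=\{i\in T:\delta_i(T_{<i})=0\}$.
Passing from $T$ to $T'$ only removes parity-check columns that are spanned by earlier ones.
Hence $\nu(T')=0$ and $\delta_i(T'_{<i})=\delta_i(T_{<i})$ for all $i$.

Let $I$ be any set with $\nu(I)=0$.
The event $T'=I$ places no condition on the $d(I)$ positions with $\delta_i(I_{<i})=1$, none of which lies in $I$.
It requires $T$ to agree with $I$ at all other positions.
Thus $\Pr[T=I]=(1-\lambda)^{d(I)}\Pr[T'=I]$.
Summing over $I$ and using Jensen's inequality gives
\begin{equation}
\pi_\C(\lambda)=\E\,(1-\lambda)^{d(T)}\ge(1-\lambda)^{\E\,d(T)}\,.
\end{equation}
Together with \eqref{eq:dT}, this proves (a).

\paragraph{Part (b).}
We use Marton's coupling argument~\cite{Marton}.
Let $J$ be distributed as $J\sim\lambda'$ conditioned on $\nu(J)=0$, and let $r_i:=\Pr[i\in J\mid J_{<i}]$.
By the chain rule for relative entropy and Pinsker's inequality,
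\begin{equation}
\ln\frac1{\pi_\C(\lambda')}\ \ge\ \sum_i\E\,2(\lambda'-r_i)^2\ \ge\ 8(\lambda'-\lambda)\sum_i\E\,(\lambda-r_i)_+\,.
\end{equation}
The second step is the inequality $(x+y)^2\ge4xy$ with $x=\lambda'-\lambda$ and $y=\lambda-r_i$.

Take independent uniform variables $W_i\in[0,1]$.
Put $i$ in $J$ if $W_i<r_i$, and put $i$ in $T$ if $W_i<\lambda$.
Then $J$ has the required distribution, $T\sim\lambda$, and $\E|T\setminus J|=\sum_i\E(\lambda-r_i)_+$.
Finally, $\nu(T)\le\nu(T\cap J)+|T\setminus J|=|T\setminus J|$.
This proves (b). \qed

\section{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}
By deferring measurements, we may take $D$ to be a unitary that acts on the input and on ancillas in the state $\ket0$, and that writes its estimate into an output register.
Let $\{M_u\}$ be the resulting POVM on the input.

The algorithm prepares $2^{-k/2}\sum_u(-1)^{u\cdot s}\ket u\ket{\Psi_u}$.
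It applies $D$, adds the output register to the first register, and applies $D^\dagger$.
It then measures all qubits in the computational basis.
If the first register and the ancillas are all zero, it returns the contents of the input register.
The unnormalized state of the input register on this event is
\begin{equation}
\ket{\chi_s}=2^{-k/2}\sum_u(-1)^{u\cdot s}M_u\ket{\Psi_u}\,.
\end{equation}

We compare $\ket{\chi_s}$ with $\sqrt{\Ps}\,\ket{\varphi_s}=2^{-k/2}\sum_u(-1)^{u\cdot s}\sqrt{\Ps}\,\ket{v_u}$.
Define
\begin{equation}
\eta_u:=\sum_{w\ne u}\bra{v_w}M_u\ket{v_w},\qquad
\eta'_u:=\bra{v_u}(I-M_u)\ket{v_u}=\sum_{w\ne u}\bra{v_u}M_w\ket{v_u}\,.
\end{equation}
These have the same sum $\eta$ over $u$.
By \eqref{eq:stab}, $\eta\le\epsilon_n/g$.
Since $\Ps\ge\frac12$ and $P(s)\ge\omega^n$ for all $s$, we have $g\ge(\omega/4)^{n/2}$, and so $\eta\le4^{-n}$.

Write $\ket{\Psi_u}=\sqrt{\Ps}\,\ket{v_u}+\ket{\xi_u}$.
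The vector $\ket{\xi_u}$ has norm at most $1$ and lies in the span of the $\ket{v_w}$ with $w\neq u$.
Because $0\le M_u\le I$, we have $\|M_u\ket{\xi_u}\|^2\le\eta_u$ and $\|(I-M_u)\ket{v_u}\|^2\le\eta_u'$.
Hence
\begin{equation}
\sum_u\big\|M_u\ket{\Psi_u}-\sqrt{\Ps}\,\ket{v_u}\big\|^2\le\sum_u(2\eta_u+2\eta'_u)=4\eta\,.
\end{equation}
By the Cauchy--Schwarz inequality, $\|\ket{\chi_s}-\sqrt{\Ps}\,\ket{\varphi_s}\|\le2\sqrt\eta\le2^{1-n}\le\frac1{32}$ for every $s$.

The projection of $\sqrt{\Ps}\,\ket{\varphi_s}$ onto the strings in $E$ has norm $\sqrt{\Ps\mu(E)/P(s)}\ge\frac12$.
The algorithm therefore returns an element of $E$ with probability at least $(\frac12-\frac1{32})^2>0.21$.
This leaves room to approximate all gates from a fixed universal set while staying above $\frac15$. \qed

\end{document}
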